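# Simulating One Gaussian Representation from Another

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how well one set of features can be simulated from another, as measured by the Kullback–Leibler deficiency of Banerjee et al. (2018). The deficiency is an infimum over all randomized maps. For general multivariate Gaussians it has so far only been approximated, by searching over linear maps. We prove that a linear map with added Gaussian noise is always optimal, and we give an exact formula and a convex program for the deficiency. We also show that the minimax excess risk of learning a simulator from $n$ samples in dimension $d$ is of order $d^{3/2}/\sqrt n$, although $d^2/n$ is attainable when the channel producing the available features is known.

## 1 Introduction

Learning systems often have several descriptions of the same object, such as an image and its caption, or the embeddings produced by two models. Choosing which to collect or deploy requires knowing how far one can replace the other, often before the downstream task is known. Decision theory makes this comparison by asking whether one description can be simulated from the other (Blackwell, 1953), and calls the smallest simulation error the *deficiency* (Le Cam, 1964). Deficiency has served as a basis for task-independent feature learning (van Rooyen and Williamson, 2014) and as a training objective (Banerjee and Montúfar, 2020). It is also used to divide the information in two feature sets into unique, redundant and synergistic parts (Banerjee et al., 2018; see Liardi et al., 2026, for a survey).

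We consider a hidden message $M$ and two feature vectors $X$ and $Y$. For example, $M$ could be the state of a patient, $X$ an expensive scan and $Y$ a cheap blood panel. A clinic whose tools were built for scans would like to run them on a synthetic scan generated from the panel. We measure the quality of such a substitute as in Banerjee et al. (2018).

**Definition 1 (Deficiency).** A *simulator* is a Markov kernel $k$ that produces $X'\sim k(\cdot\mid Y)$ from $Y$ alone. Its risk, and the deficiency of $Y$ with respect to $X$, are
$$\mathcal R(k)=\mathbb E_M\,\mathrm{KL}\big(P_{X|M}\,\big\|\,P_{X'|M}\big),\qquad \delta(X\backslash Y)=\inf_k\mathcal R(k).$$

By Pinsker's inequality, running any decision rule on $X'$ instead of $X$ changes its expected loss by at most $\sqrt{\mathcal R(k)/2}$, for every $[0,1]$-valued loss of the decision and the message. The associated information decomposition defines the redundant information as $\min\{I(M;X)-\delta(X\backslash Y),\ I(M;Y)-\delta(Y\backslash X)\}$.

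The basic continuous case is that of centered, jointly Gaussian $M\in\mathbb R^d$, $X\in\mathbb R^p$ and $Y\in\mathbb R^q$. We assume that $(M,X)$ and $(M,Y)$ have nonsingular covariances, and write
$$P_{X|M}=\mathcal N(AM,\Sigma_X),\qquad P_{Y|M}=\mathcal N(BM,\Sigma_Y).\tag{1}$$
We call a simulator *linear* if it outputs $TY+\mathcal N(0,S)$ for some matrix $T$ and some $S\succeq0$. With $C=T\Sigma_YT^\top+S$, its risk is
$$\frac12\Big(\mathbb E\big\|C^{-1/2}(X-TBM)\big\|^2-p+\log\frac{\det C}{\det\Sigma_X}\Big),\tag{2}$$
or infinity if $C$ is singular.

It is known when Gaussian features can be simulated exactly (Hansen and Torgersen, 1974), and Barrett (2015) described Gaussian information decompositions for a scalar message. For a vector message, Venkatesh and Schamberg (2022) restricted Definition 1 to linear simulators and then replaced the non-convex problem (2) by a convex surrogate. Each step yields only an upper bound. To our knowledge it has remained open whether the restriction loses anything, and no exact method for computing the deficiency has been available.

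The analogous question was recently answered for two other decompositions. For that of Bertschinger et al. (2014), Zhao et al. (2025) proved Gaussian optimality and Sheelo et al. (2026) gave a closed form. Kolchinsky (2026) treated Blackwell redundancy. Those problems optimize a mutual information under exact constraints. In Definition 1 the unknown law is the second argument of a divergence, and Section 2 shows that the usual maximum entropy argument fails for it.

In Section 3 we prove a lower bound on the risk of every simulator, and in Section 4 we construct a linear simulator that meets it. This settles the question and gives the formula
$$\delta(X\backslash Y)=\max_{\Lambda\succeq0}\Big\{I\big(M;X\mid BM+\xi_\Lambda\big)-\tfrac12\operatorname{tr}\big(\Sigma_Y^{-1}\Lambda\big)\Big\},\tag{3}$$
where $\xi_\Lambda\sim\mathcal N(0,\Lambda)$ is independent of $(M,X)$. In Section 5 we show that the optimal simulator solves a convex program, so no surrogate is needed.

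In Section 6 we turn to finite samples. We give a guarantee that depends only on the dimensions, together with a matching lower bound against learners that may output any simulator.

## 2 Failure of moment matching

A common proof of Gaussian optimality replaces an arbitrary candidate by the Gaussian one with the same first and second moments, and shows that the objective does not get worse. Here that would mean replacing $k$ by the linear simulator with the same moments of $(Y,X')$. The first example shows that this can be arbitrarily harmful.

**Example 1.** *Let $M\sim\mathcal N(0,1)$ and $P_{X|M}=P_{Y|M}=\mathcal N(M,1)$. For every $\epsilon\in(0,1/2)$ and $K>0$, there is a simulator with risk at most $2\epsilon$ whose moment-matched linear simulator has risk at least $K$.*

The simulator copies $Y$, except that it occasionally outputs a huge value. This costs little in the divergence of Definition 1, but it dominates the variance.

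One might instead hope that linearity of the channels in (1) is enough. The second example shows that the law of the message also matters.

**Example 2.** *Let $M$ be uniform on $\{-1,1\}$, with $P_{X|M}=\mathcal N(\alpha M,1)$ and $P_{Y|M}=\mathcal N(\beta M,1)$. For all $\epsilon,K>0$, there are $\alpha,\beta$ such that $\delta(X\backslash Y)\le\epsilon$ while every linear simulator has risk at least $K$.*

Here the good simulator first decodes $M$ and then generates $X'$ afresh. Both examples are proved in Appendix A.

## 3 Certifying the Risk of Arbitrary Simulators

It is convenient to work with a more general problem. Let $(X,V)$ be a random pair in $\mathbb R^p\times\mathbb R^q$, and fix matrices $F\in\mathbb R^{q\times q}$ and $G\in\mathbb R^{p\times p}$, possibly singular. The simulator sits between two noisy stages:
$$Y=V+Fg,\qquad Z\sim k(\cdot\mid Y),\qquad X'=Z+Gg',\tag{4}$$
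where $g$ and $g'$ are fresh standard Gaussian vectors. Let $Q_k(\cdot\mid v)$ be the law of $X'$ when $V=v$, and define
$$\mathcal R_V(k)=\mathbb E\,\mathrm{KL}\big(P_{X|V}\,\big\|\,Q_k(\cdot\mid V)\big).$$
Minimizing $\mathcal R_V$ means fitting, under the log loss, a layer between a frozen encoder and a frozen decoder. This is a noisy version of model stitching (Bansal et al., 2021). Definition 1 will correspond to $G=0$, with $V$ the noiseless part of $Y$.

The following bound does not require $(X,V)$ to be Gaussian. We write $h$ for differential entropy.

**Lemma 1.** *Suppose that $\mathbb E\|X\|^2$ and $h(X\mid V)$ are finite. Let $(\zeta,\xi)\in\mathbb R^p\times\mathbb R^q$ be a centered Gaussian vector independent of $(X,V)$. Then every simulator satisfies*
$$\mathcal R_V(k)\ \ge\ h(X+G\zeta\mid V+F\xi)-h(X\mid V)-\tfrac12\,\mathbb E\big(\|\zeta\|^2+\|\xi\|^2\big).$$

The proof uses the standard fact that the logarithm of a Gaussian-smoothed nonnegative function becomes convex when a fixed quadratic is added (see, e.g., Eldan and Lee, 2018). Consequently, perturbing the data by $(G\zeta,F\xi)$ raises the log loss of any simulator by at most $\frac12\mathbb E(\|\zeta\|^2+\|\xi\|^2)$. On the perturbed data, no predictor has log loss below the conditional entropy. The details are in Appendix B.

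## 4 Constructing Optimal Simulators

Lemma 1 retains only a second-order property of the simulator, namely the curvature of its log-likelihood. We show that for Gaussian data the best predictor with this property is linear and can be realized by a simulator. Woodworth et al. (2017, Section 6) use the same pattern of argument for Gaussian prediction under equalized odds, with a constraint on covariances as the relaxation.

### 4.1 A two step construction

Let $(X,V)$ be centered Gaussian with covariance $\Gamma\succ0$, and let $H=\operatorname{diag}(G,F)$. For a positive definite matrix with the same block structure as $\Gamma$, write
$$\operatorname{Sc}(\Gamma)=\Gamma_{XX}-\Gamma_{XV}\Gamma_{VV}^{-1}\Gamma_{VX}$$
for the conditional covariance of the first block given the second.

**Step 1: Choosing the perturbation.** Choose the covariance $N$ of $(\zeta,\xi)$ that makes the bound in Lemma 1 largest:
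$$N^*\in\operatorname*{argmax}_{N\succeq0}\ \Phi(N),\qquad \Phi(N)=\frac12\Big(\log\frac{\det\operatorname{Sc}(\Gamma+HNH^\top)}{\det\operatorname{Sc}(\Gamma)}-\operatorname{tr}N\Big).\tag{5}$$

**Step 2: Regressing and adding noise.** Let $\Gamma^*=\Gamma+HN^*H^\top$, and regress the perturbed $X$ on the perturbed $V$:
$$T^*=\Gamma^*_{XV}(\Gamma^*_{VV})^{-1},\qquad C^*=\operatorname{Sc}(\Gamma^*).$$
The simulator $k^*$ adds enough noise to make the conditional covariance of $X'$ equal to $C^*$:
$$Z=T^*Y+\mathcal N(0,S^*),\qquad S^*=C^*-GG^\top-T^*FF^\top T^{*\top}.\tag{6}$$

### 4.2 Optimality guarantees

**Theorem 1.** *For every $\Gamma\succ0$, $F$ and $G$, the simulator $k^*$ is well defined, and*
$$\mathcal R_V(k^*)=\Phi(N^*)=\inf_k\mathcal R_V(k),$$
*where the infimum is over all Markov kernels.*

The proof combines Lemma 1 with the first-order conditions of (5). For a pair $\theta=(T,C)$ with $C\succ0$, define
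$$\Omega_\theta=[\,I\ \ {-T}\,]^\top C^{-1}[\,I\ \ {-T}\,],\qquad \ell(\theta;\Gamma)=\tfrac12\big(\operatorname{tr}(\Omega_\theta\Gamma)+\log\det C\big).$$
Call $\theta$ *admissible* if $C\succeq GG^\top+TFF^\top T^\top$. Admissibility and the condition $H^\top\Omega_\theta H\preceq I$ are equivalent, since both say that $C^{-1/2}[\,G\ \ {-TF}\,]$ has operator norm at most one. For admissible $\theta$, the linear simulator formed as in (6) has $Q_k(\cdot\mid v)=\mathcal N(Tv,C)$, and its risk is
$$\ell(\theta;\Gamma)-\tfrac12\big(p+\log\det\operatorname{Sc}(\Gamma)\big).\tag{7}$$

**Lemma 2.** *The maximum in (5) is attained. For any maximizer, the pair $\theta^*=(T^*,C^*)$ is admissible, and $\Omega^*=\Omega_{\theta^*}$ satisfies*
$$\operatorname{tr}(H^\top\Omega^*HN^*)=\operatorname{tr}N^*,\qquad \operatorname{tr}(\Omega^*\Gamma)=p-\operatorname{tr}N^*.$$

Thus optimality in Step 1 ensures that the noise required in Step 2 has a positive semidefinite covariance. Specializing to $G=0$ gives our main result.

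**Theorem 2 (Gaussian deficiency).** *In the Gaussian model (1), the deficiency is attained by a linear simulator and equals (3). This simulator can be chosen so that $\mathbb E\|C^{-1/2}(X-TBM)\|^2\le p$.*

The proofs are in Appendix C. We note three consequences.

First, deficiency is additive over independent Gaussian triples $(M_j,X_j,Y_j)$. Simulating each triple separately gives one inequality, and a block diagonal $\Lambda$ in (3) gives the other. Processing many examples jointly therefore brings no benefit.

Second, for fixed channels (1), the Gaussian message has the largest deficiency among all centered messages with the same covariance. This holds because (2) depends on the law of $M$ only through its covariance.

Third, the scalar case is explicit. Let $M\sim\mathcal N(0,1)$, $\Sigma_X=\Sigma_Y=1$, $s=A^2$ and $t=B^2>0$. Substituting $\Lambda=tu$ in (3) and differentiating shows that the deficiency is zero when $s\le t$. Otherwise,
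$$\delta(X\backslash Y)=\frac12\Big(\log\Big(1+\frac{su}{1+u}\Big)-tu\Big),\qquad u=\frac{\sqrt{s^2+4s(1+s)/t}-2-s}{2(1+s)}.\tag{8}$$

## 5 Computing the Optimal Simulator

The risk (2) is not convex in $(T,S)$. The proof of Theorem 1 points to $\Omega_\theta$ as a better parameter, since admissibility is a linear matrix inequality in it. Consider
$$\min_{\Omega}\ \operatorname{tr}(\Omega\Gamma)-\log\det\Omega_{XX}\qquad\text{s.t.}\quad\Omega\succeq0,\quad H^\top\Omega H\preceq I.\tag{9}$$

**Proposition 1.** *The value of (9) is $2\inf_k\mathcal R_V(k)+p+\log\det\operatorname{Sc}(\Gamma)$. Suppose that $\Omega$ is feasible and within $2\epsilon$ of this value. Then $T=-\Omega_{XX}^{-1}\Omega_{XV}$ and $C=\Omega_{XX}^{-1}$ form an admissible pair, whose simulator has risk at most $\inf_k\mathcal R_V(k)+\epsilon$.*

See Appendix D for the proof. Problem (9) is a determinant maximization problem in a matrix of size $p+q$, a standard class of convex programs solved by interior-point methods (Vandenberghe et al., 1998). By the reduction in Appendix C.3, two such programs determine the deficiency-based decomposition of any Gaussian model (1). Moreover, every $N\succeq0$ supplies a lower bound $\Phi(N)$ against which a numerical solution can be checked.

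## 6 Learning Simulators from Finite Samples

Suppose now that the model (1) is unknown and that we observe $n$ independent copies of $(M,X,Y)$. The plug-in learner forms the Gaussian model whose covariance is the sample second-moment matrix. It returns the deficiency $\hat\delta$ of that model and the simulator $\hat k$ given by Theorem 2. Below, $\delta=\delta(X\backslash Y)$, and $c$ denotes an absolute constant that may change between occurrences.

**Theorem 3.** *Let $D=d+p+q$ and $n\ge10D$. For every Gaussian model (1),*
$$\mathbb E\,|\hat\delta-\delta|\le c\,p\sqrt{D/n}\qquad\text{and}\qquad\mathbb E\,\mathcal R(\hat k)-\delta\le c\,p\sqrt{D/n}.$$

These bounds involve no signal-to-noise ratio or condition number. They follow from a deterministic stability property.

**Lemma 3.** *Suppose that two Gaussian models have covariances of $(M,X)$, and of $(M,Y)$, that are within a factor $\kappa\ge1$ of each other in the positive semidefinite order. If the first model has deficiency $\delta$, then its simulator from Theorem 2 has risk at most $\delta+p(\kappa^4-1)$ under the second.*

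For a parametric problem under the log loss, one might expect an excess risk of order $1/n$. The scalar case suggests why this is impossible. For fixed $s>0$ and $B\to0$, formula (8) gives
$$\delta=I(M;X)-|B|\sqrt{s/(1+s)}+O(B^2).$$
Weak features therefore help to first order in $B$. Using them requires the sign of $B$, which cannot be learned when $|B|\ll1/\sqrt n$. The next theorem makes this precise in every dimension.

**Theorem 4.** *Let $p=q=d$ and $n\ge2500d$. Let $M\sim\mathcal N(0,I)$ and $A=\Sigma_X=\Sigma_Y=I$, with $X$ and $Y$ independent given $M$. For every learner that maps $n$ samples to an arbitrary simulator $\hat k$, there is a matrix $B$ such that*
$$\mathbb E\,\mathcal R(\hat k)-\delta\ \ge\ \frac{d^{3/2}}{50\sqrt n}.$$

Thus the plug-in learner is minimax optimal up to a constant when the three dimensions agree. The proof applies Lemma 1 to the non-Gaussian pair $(X,BM)$, with $B$ drawn from a posterior distribution.

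The slow rate comes from the unknown channel producing $Y$. If $B$ and $\Sigma_Y$ are known, then $V$ can be computed from $M$, and the following result applies.

**Theorem 5.** *In the setting of Theorem 1, suppose that $F$ and $G$ are known. Let $\hat k$ be the output of the two step construction on the second-moment matrix of $n\ge10(p+q)$ samples of $(X,V)$. Then*
$$\mathbb E\,\mathcal R_V(\hat k)-\inf_k\mathcal R_V(k)\ \le\ c\,\frac{p(p+q)}n.$$

The proofs for this section are in Appendix E.

## 7 Conclusion

We showed that nonlinear processing does not help in simulating one set of Gaussian features from another. The deficiency is therefore the value of a small convex program, and a plug-in rule learns a simulator at the minimax rate when the dimensions agree. Our argument is specific to the Kullback–Leibler divergence, and we do not know whether linear simulators remain optimal under total variation. We also leave open whether the number $\delta$ can be estimated faster than a good simulator can be learned.

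## A Deferred Proofs from Section 2

### A.1 Proof of Example 1

Output $Y$ with probability $1-\epsilon$, and otherwise output $\pm L$ with a uniformly random sign. Then $P_{X'|M}\ge(1-\epsilon)P_{X|M}$ as measures, so the risk is at most $-\log(1-\epsilon)\le2\epsilon$.

The moment-matched linear simulator has $T=1-\epsilon$ and
$$S=2(1-\epsilon)+\epsilon L^2-2(1-\epsilon)^2\ge\epsilon L^2.$$
By (2), its risk is at least $\frac12(\log(\epsilon L^2)-1)$, which exceeds $K$ for large $L$. ∎

### A.2 Proof of Example 2

Take $\beta>0$ and output $\alpha\operatorname{sign}(Y)+\mathcal N(0,1)$. Given $M$, the sign is wrong with probability at most $\frac12e^{-\beta^2/2}$. As in A.1, the risk is at most $e^{-\beta^2/2}$, and we fix $\beta$ so that this is at most $\epsilon$.

By (2), each linear simulator has the same risk as it would for $M\sim\mathcal N(0,1)$. Theorem 2 with $\Lambda=1$ bounds that risk below by
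$$\frac12\Big(\log\Big(1+\frac{\alpha^2}{1+\beta^2}\Big)-1\Big),$$
which exceeds $K$ for large $\alpha$. ∎

## B Proof of Lemma 1

The measure $Q_k(\cdot\mid v)$ need not have a density, so we first smooth it. Fix $\epsilon>0$, let $R=GG^\top+\epsilon I$, and let $\varphi_R$ be the density of $\mathcal N(0,R)$. The convolution of $Q_k(\cdot\mid v)$ with $\mathcal N(0,\epsilon I)$ has density
$$f(x\mid v)=\mathbb E_g\int\varphi_R(x-z)\,k(dz\mid v+Fg).$$
This function is positive and bounded, so all expectations of $-\log f$ below are well defined in $(-\infty,\infty]$. Let $X_\epsilon$ be $X$ plus independent $\mathcal N(0,\epsilon I)$ noise. By data processing,
$$\mathcal R_V(k)\ge-\mathbb E\log f(X_\epsilon\mid V)-h(X_\epsilon\mid V).\tag{10}$$

Fix $(x,v)$. For $a\in\mathbb R^p$ and $b\in\mathbb R^q$, shifting the Gaussian variable $g$ by $b$ and expanding $\varphi_R$ gives
$$f(x+Ga\mid v+Fb)\,e^{\frac12\left(\|b\|^2+a^\top G^\top R^{-1}Ga\right)}=\mathbb E_g\int e^{\,b^\top g-a^\top G^\top R^{-1}(x-z)}\,\varphi_R(x-z)\,k(dz\mid v+Fg).$$
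The right side is the Laplace transform of a positive measure, so it is log-convex in $(a,b)$ by Hölder's inequality. Since $G^\top R^{-1}G\preceq I$, the finite function
$$(a,b)\mapsto\log f(x+Ga\mid v+Fb)+\tfrac12\big(\|a\|^2+\|b\|^2\big)$$
is convex. Apply Jensen's inequality with the centered vector $(\zeta,\xi)$, and then average over $(x,v)=(X_\epsilon,V)$. This gives
$$-\mathbb E\log f(X_\epsilon\mid V)\ge-\mathbb E\log f(X_\epsilon+G\zeta\mid V+F\xi)-\tfrac12\,\mathbb E\big(\|\zeta\|^2+\|\xi\|^2\big).\tag{11}$$

For every $v$, the function $f(\cdot\mid v)$ is a probability density. The first term on the right of (11) is therefore at least $h(X_\epsilon+G\zeta\mid V+F\xi)$. This in turn is at least $h(X+G\zeta\mid V+F\xi)$, because adding independent noise does not decrease entropy.

By (10) and (11), it remains to show that $\limsup_{\epsilon\to0}h(X_\epsilon\mid V)\le h(X\mid V)$. We have
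$$\mathrm{KL}\big(P_{X_\epsilon,V}\,\big\|\,\mathcal N(0,I)\otimes P_V\big)=-h(X_\epsilon\mid V)+\tfrac12\mathbb E\|X_\epsilon\|^2+\tfrac p2\log2\pi,$$
and the same identity holds with $X$ in place of $X_\epsilon$. The second moments converge, and the divergence is lower semicontinuous under weak convergence. The claim follows. ∎

## C Deferred Proofs from Section 4

### C.1 Proof of Lemma 2

The function $\Phi$ is smooth on a neighborhood of the positive semidefinite cone. Since
$$\operatorname{Sc}(\Gamma+HNH^\top)\preceq\big(\|\Gamma\|+\|H\|^2\operatorname{tr}N\big)I,$$
we have $\Phi(N)\to-\infty$ as $\operatorname{tr}N\to\infty$. Hence a maximizer exists.

Recall that $\log\det\operatorname{Sc}(\Gamma)=\log\det\Gamma-\log\det\Gamma_{VV}$. By the block inversion formula, the gradient of this function at $\Gamma^*$ is
$$(\Gamma^*)^{-1}-\operatorname{diag}\big(0,(\Gamma^*_{VV})^{-1}\big)=\Omega^*.$$
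Therefore $\nabla\Phi(N^*)=\frac12(H^\top\Omega^*H-I)$.

Adding a positive semidefinite matrix to $N^*$ cannot increase $\Phi$. So $H^\top\Omega^*H\preceq I$, which is admissibility. Scaling $N^*$ up or down cannot increase $\Phi$ either. So $\operatorname{tr}(\nabla\Phi(N^*)N^*)=0$, which is the first identity.

Finally, $[\,I\ \ {-T^*}\,]\,\Gamma^*\,[\,I\ \ {-T^*}\,]^\top=C^*$, and hence $\operatorname{tr}(\Omega^*\Gamma^*)=p$. Subtracting the first identity gives the second. ∎

### C.2 Proof of Theorem 1

By Lemma 2, $S^*\succeq0$, so $k^*$ is well defined. By (7) and the second identity of Lemma 2,
$$\mathcal R_V(k^*)=\tfrac12\big(p-\operatorname{tr}N^*+\log\det C^*-p-\log\det\operatorname{Sc}(\Gamma)\big)=\Phi(N^*).$$

Conversely, take $(\zeta,\xi)\sim\mathcal N(0,N^*)$ in Lemma 1. The pair $(X+G\zeta,V+F\xi)$ is Gaussian with covariance $\Gamma^*$, so the lemma gives $\mathcal R_V(k)\ge\Phi(N^*)$ for every $k$. ∎

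### C.3 Proof of Theorem 2

Whenever $X$ and $V$ are independent given $M$, the chain rule for the divergence gives, for any kernel $Q$,
$$\mathbb E\,\mathrm{KL}\big(P_{X|M}\,\|\,Q(\cdot\mid V)\big)=h(X\mid V)-h(X\mid M)+\mathbb E\,\mathrm{KL}\big(P_{X|V}\,\|\,Q(\cdot\mid V)\big).\tag{12}$$
If $B=0$, apply (12) with a constant $V$. The best simulator draws $X'$ from the law of $X$ and has risk $I(M;X)$, and all the claims hold with $T=0$ and $\Lambda=0$.

Suppose now that $B\ne0$. The claims are invariant under invertible linear maps of $Y$, so we may assume $\Sigma_Y=I$. Let the columns of $U$ be an orthonormal basis of the range of $B$, and put $V=U^\top BM$. Then $(X,V)$ has nonsingular covariance, and $U^\top Y$ equals $V$ plus standard Gaussian noise independent of $M$.

The remaining component of $Y$ is noise independent of $(M,U^\top Y)$, which a simulator can generate for itself. It thus suffices to consider simulators that see only $U^\top Y$. These are described by (4) with $F=I$ and $G=0$.

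When $G=0$, the $\zeta$ block of $N$ only increases the trace in (5), so we may take $\zeta=0$. By (12) and Theorem 1, a linear simulator is optimal, and
$$\delta(X\backslash Y)=\max_\xi\Big\{h(X\mid V+\xi)-h(X\mid M)-\tfrac12\mathbb E\|\xi\|^2\Big\},$$
where $\xi$ ranges over centered Gaussian vectors independent of $(M,X)$. The difference of entropies equals $I(M;X\mid V+\xi)$, so this is (3) restricted to those $\Lambda$ supported on the range of $B$.

The restriction does not change the maximum. Indeed, for any $\Lambda$ we have
$$h(X\mid BM+\xi_\Lambda)\le h(X\mid V+U^\top\xi_\Lambda)\qquad\text{and}\qquad\mathbb E\|U^\top\xi_\Lambda\|^2\le\operatorname{tr}\Lambda.$$

The optimal simulator has $T=T^*U^\top$ and $C=C^*$. Hence $\mathbb E\|C^{-1/2}(X-TBM)\|^2=\operatorname{tr}(\Omega^*\Gamma)\le p$ by Lemma 2. ∎

## D Proof of Proposition 1

For admissible $\theta$, the matrix $\Omega_\theta$ is feasible in (9), with objective $2\ell(\theta;\Gamma)$.

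Conversely, let $\Omega$ be feasible with finite objective, and define $\theta=(T,C)$ as in the statement. Then
$$\Omega-\Omega_\theta=\operatorname{diag}\big(0,\ \Omega_{VV}-\Omega_{VX}\Omega_{XX}^{-1}\Omega_{XV}\big)\succeq0.$$
Hence $H^\top\Omega_\theta H\preceq I$, and $2\ell(\theta;\Gamma)$ is at most the objective at $\Omega$. Both claims now follow from (7) and Theorem 1. ∎

## E Deferred Proofs from Section 6

We use two standard bounds on the extreme singular values of an $n\times r$ standard Gaussian matrix, where $r\ge2$ and $n\ge10r$.

- For $t>0$, all singular values lie within $\sqrt r+t$ of $\sqrt n$ with probability at least $1-2e^{-t^2/2}$ (Davidson and Szarek, 2001, Theorem II.13).
- For $t\ge1$, the reciprocal of the smallest singular value exceeds $e\sqrt n\,t/(n-r+1)$ with probability at most $t^{-(n-r)}$ (Halko et al., 2011, Proposition 10.4).

Let $\hat\Gamma$ be the second-moment matrix of $n$ samples from $\mathcal N(0,\Gamma)$ in $\mathbb R^r$. Define
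$$J=\Gamma^{-1/2}\hat\Gamma\,\Gamma^{-1/2},\qquad\eta=\|J-I\|,\qquad\kappa=\max\{\|J\|,\|J^{-1}\|\}.$$
Then $\kappa-1\le\kappa\eta$. Integrating the two tail bounds, and using $n-r\ge18$, gives
$$\mathbb E\,\eta^4\le c\,(r/n)^2,\qquad\mathbb E\,\kappa^8\le c.\tag{13}$$

### E.1 Proof of Lemma 3

We mark quantities of the second model with a prime. Let $(T,S)$ be the simulator of the first model, and set $C=T\Sigma_YT^\top+S$ and $C'=T\Sigma'_YT^\top+S$.

Schur complements are monotone and homogeneous. So $\Sigma'_X$, $\Sigma'_Y$ and $C'$ are within a factor $\kappa$ of $\Sigma_X$, $\Sigma_Y$ and $C$, respectively. The logarithm in (2) therefore increases by at most $2p\log\kappa$.

For the quadratic term, let $w=\mathbb E\|C^{-1/2}(X-TBM)\|^2$, which is at most $p$ by Theorem 2. Then
$$\mathbb E'\|C^{-1/2}(X-TBM)\|^2\le\kappa w.$$
It remains to account for the change from $B$ to $B'$. Let $W=\Sigma_Y^{-1/2}(Y-BM)$, and let $\tilde M$ be $M$ whitened under the first model. The pair $(W,\tilde M)$ has covariance $I$ under the first model. Under the second, its covariance $K$ satisfies $\kappa^{-1}I\preceq K\preceq\kappa I$. Hence $\mathbb E'[W\mid M]=\Sigma_Y^{-1/2}(B'-B)M$ has covariance
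$$K_{W\tilde M}K_{\tilde M\tilde M}^{-1}K_{\tilde MW}\preceq\kappa(\kappa-1)^2I.$$
Since $T\Sigma_YT^\top\preceq C$, the squared Frobenius norm of $C^{-1/2}T\Sigma_Y^{1/2}$ is at most $p$. It follows that
$$\mathbb E'\|C^{-1/2}T(B'-B)M\|^2\le p\,\kappa(\kappa-1)^2.$$

Using $(C')^{-1}\preceq\kappa C^{-1}$ and the triangle inequality,
$$\mathbb E'\big\|(C')^{-1/2}(X-TB'M)\big\|^2-w\ \le\ \kappa^2\big(\sqrt w+(\kappa-1)\sqrt p\big)^2-w\ \le\ p(\kappa^4-1).$$
The last step holds because the middle expression is nondecreasing in $w$ and $w\le p$. The risk thus increases by at most $\frac p2(\kappa^4-1+2\log\kappa)\le p(\kappa^4-1)$. ∎

### E.2 Proof of Theorem 3

Let $\bar\kappa$ be the larger of the values of $\kappa$ for $(M,X)$ and for $(M,Y)$. Apply Lemma 3 from the true model to the empirical one, and then in the opposite direction:
$$\hat\delta\le\delta+p(\bar\kappa^4-1),\qquad\delta\le\mathcal R(\hat k)\le\hat\delta+p(\bar\kappa^4-1).$$
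For each of the two pairs, $\kappa^4-1\le4\kappa^3(\kappa-1)\le4\kappa^4\eta$. By the Cauchy–Schwarz inequality and (13), $\mathbb E(\bar\kappa^4-1)\le c\sqrt{D/n}$. Both bounds follow. ∎

### E.3 Proof of Theorem 4

Let $\tau=\frac15\sqrt{d/n}$, and draw the entries of $B$ independently from $\mathcal N(0,\tau^2/d)$. It suffices to bound the excess risk on average over $B$. Write $I_0=I(M;X)=\frac d2\log2$.

**The optimal risk.** Write $B=O(B^\top B)^{1/2}$ with $O$ orthogonal, and take $T=\sqrt2\,O^\top$ and $S=0$. Then $C=2I$, and (2) gives
$$\delta\le I_0-\tfrac1{\sqrt2}\|B\|_*+\tfrac12\|B\|_F^2,$$
where $\|B\|_*$ is the sum of the singular values. We have $\mathbb E\|B\|_F^2=d\tau^2$ and $\mathbb E\operatorname{tr}\big((B^\top B)^2\big)=(2d+1)\tau^4\le3d\tau^4$. By Hölder's inequality,
$$\mathbb E\|B\|_*\ge\frac{(d\tau^2)^{3/2}}{(3d\tau^4)^{1/2}}=\frac{d\tau}{\sqrt3}.$$
Therefore
$$\mathbb E\,\delta\le I_0-\frac{d\tau}{\sqrt6}+\frac{d\tau^2}2.\tag{14}$$

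**The posterior.** Given the sample, the rows of $B$ are independent Gaussians with common covariance
$$K=\Big(\frac d{\tau^2}I+\sum_{i=1}^nM_iM_i^\top\Big)^{-1}\preceq\frac{\tau^2}dI.$$
Let $\bar B$ be the posterior mean. The law of total variance and the inequality $\frac1a-\frac1{a+x}\le\frac x{a^2}$, valid for $a>0$ and $x\ge0$, give
$$\mathbb E\|\bar B\|_F^2=d\;\mathbb E\operatorname{tr}\Big(\frac{\tau^2}dI-K\Big)\le d\cdot\frac{\tau^4}{d^2}\cdot nd=n\tau^4.\tag{15}$$

**The learner's risk.** Condition on the sample and on the learner's randomness, so that $\hat k$ is fixed. Draw $B$ from the posterior, draw a fresh pair $(M,X)$, and set $V=BM$. The posterior average of $\mathcal R(\hat k)$ is the left side of (12) with $Q=Q_{\hat k}$, $F=I$ and $G=0$.

The entropy $h(X\mid V)$ lies between $h(X\mid M)$ and $h(X)$, so Lemma 1 applies. Take $\zeta=0$ and $\xi\sim\mathcal N(0,\lambda I)$ with $\lambda>0$. The posterior average risk is then at least
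$$h(X\mid V+\xi)-h(X\mid M)-\frac{d\lambda}2\ =\ I_0-I(X;V+\xi)-\frac{d\lambda}2\ \ge\ I_0-I(M;V+\xi)-\frac{d\lambda}2.$$

Given $M$, the vector $V+\xi$ has law $\mathcal N(\bar BM,(\lambda+\sigma)I)$, where $\sigma=M^\top KM$. Moreover, $\mathbb E\sigma^2\le\tau^4\,\mathbb E\|M\|^4/d^2\le3\tau^4$. The mutual information is at most the average divergence of this law from $\mathcal N(0,\lambda I)$, so
$$I(M;V+\xi)\le\frac{\|\bar B\|_F^2}{2\lambda}+\frac d2\,\mathbb E\Big[\frac\sigma\lambda-\log\Big(1+\frac\sigma\lambda\Big)\Big]\le\frac{\|\bar B\|_F^2}{2\lambda}+\frac{3d\tau^4}{4\lambda^2}.$$
Choose $\lambda=\tau^2\sqrt{n/d}$ and average over the sample using (15). This gives
$$\mathbb E\,\mathcal R(\hat k)\ge I_0-\tau^2\sqrt{nd}-\frac{3d^2}{4n}.\tag{16}$$

Subtracting (14) from (16) and substituting the value of $\tau$,
$$\mathbb E\big[\mathcal R(\hat k)-\delta\big]\ge\Big(\frac1{5\sqrt6}-\frac1{25}\Big)\frac{d^{3/2}}{\sqrt n}-\Big(\frac1{50}+\frac34\Big)\frac{d^2}n\ge\frac{d^{3/2}}{\sqrt n}\Big(\frac1{25}-\sqrt{\frac dn}\Big).$$
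The last factor is at least $1/50$ when $n\ge2500d$. ∎

### E.4 Proof of Theorem 5

Let $\hat\theta$ be the pair obtained from $\hat\Gamma$, and let $\hat\Omega=\Omega_{\hat\theta}$. Admissibility depends only on $F$ and $G$, so both $\hat\theta$ and $\theta^*$ are admissible. Define the affine function
$$\mathcal E(\Gamma')=\ell(\hat\theta;\Gamma')-\ell(\theta^*;\Gamma').$$
By (7), the excess risk is $\mathcal E(\Gamma)$. Theorem 1 applied to $\hat\Gamma$ gives $\mathcal E(\hat\Gamma)\le0$. We show that
$$\mathcal E(\Gamma)\le6p\,\kappa\eta^2.\tag{17}$$
The theorem then follows from (13) and the Cauchy–Schwarz inequality.

**The case $\eta>1/4$.** Lemma 2 gives $\operatorname{tr}(\hat\Omega\hat\Gamma)\le p$ and $\operatorname{tr}(\Omega^*\Gamma)\le p$. Hence
$$\mathcal E(\Gamma)\le\mathcal E(\Gamma)-\mathcal E(\hat\Gamma)=\tfrac12\operatorname{tr}\big(\hat\Omega(\Gamma-\hat\Gamma)\big)+\tfrac12\operatorname{tr}\big(\Omega^*(\hat\Gamma-\Gamma)\big)\le p(\kappa-1)\le4p\kappa\eta^2.$$

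**The case $\eta\le1/4$.** By Lemma 2 and the admissibility of $\hat\theta$,
$$\mathcal E(\Gamma^*)-\mathcal E(\Gamma)=\tfrac12\big(\operatorname{tr}(H^\top\hat\Omega HN^*)-\operatorname{tr}N^*\big)\le0.$$
Set $\Gamma'=\Gamma^*+2(\hat\Gamma-\Gamma)$. Since $\mathcal E$ is affine,
$$\mathcal E(\Gamma')=\mathcal E(\Gamma^*)+2\mathcal E(\hat\Gamma)-2\mathcal E(\Gamma)\le-\mathcal E(\Gamma).$$

Because $\Gamma\preceq\Gamma^*$, we have $(1-2\eta)\Gamma^*\preceq\Gamma'\preceq(1+2\eta)\Gamma^*$. In particular $\Gamma'\succ0$, and the minimum of $\ell(\cdot\,;\Gamma')$ over all pairs, admissible or not, is $\frac12(p+\log\det\operatorname{Sc}(\Gamma'))$. Therefore
$$\mathcal E(\Gamma)\le-\mathcal E(\Gamma')\le\ell(\theta^*;\Gamma')-\tfrac12\big(p+\log\det\operatorname{Sc}(\Gamma')\big).\tag{18}$$

Change coordinates by
$$(x,v)\mapsto\big((C^*)^{-1/2}(x-T^*v),\ (\Gamma^*_{VV})^{-1/2}v\big).$$
This sends $\Gamma^*$ to $I$ and $\Gamma'$ to $I+\Delta$, where $\|\Delta\|\le2\eta$. Let $W=\Delta_{XV}(I+\Delta_{VV})^{-1}\Delta_{VX}$, so that $0\preceq W\preceq8\eta^2I$.

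The matrix $\operatorname{Sc}(I+\Delta)=I+\Delta_{XX}-W$ has eigenvalues $1+u_1,\dots,1+u_p$ with $|u_i|\le2\eta\le\frac12$. Since $u-\log(1+u)\le u^2$ on this range, the right side of (18) equals
$$\frac12\Big(\operatorname{tr}W+\sum_{i=1}^p\big(u_i-\log(1+u_i)\big)\Big)\le\frac12\big(8p\eta^2+4p\eta^2\big)=6p\eta^2.$$
This proves (17). ∎
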